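# A Short Proof of Scott's Theorem on Pruning With Subadditive Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*—Scott proved that if one size-based penalty dominates another, then every pruned subtree selected with the second penalty is also selected with the first. In particular, a subadditive penalty selects only trees from the CART sequence. This note gives a proof of a few lines. Once both penalties are scaled to equal 0 at the selected size and 1 at the next size, the definition of domination says that one lies above the other, and the theorem follows. The proof needs no lemma, induction, or convex analysis. It covers arbitrary costs and ties, and it gives a formula for the weight at which the dominating penalty selects the same tree.**

***Index Terms*—Cost-complexity pruning, decision trees, dominating penalties, subadditive penalties.**

## I. Introduction

A TREE fitted to data is commonly cut back by trading its fit against its number of leaves. This note concerns how the resulting trees depend on the way the leaves are charged for.

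Fix a finite rooted binary tree $T$. A *pruned subtree*, written $S\preccurlyeq T$, is obtained by choosing some nodes of $T$ and deleting everything below them. Its *size* $|S|$ is its number of leaves. A *cost* is any real-valued function $\rho$ on the pruned subtrees. A *penalty* is any strictly increasing real-valued function $\Phi$ on the positive integers. Given a *weight* $\alpha\ge 0$, the pruning problem is to minimize

$$\rho(S)+\alpha\Phi(|S|) \tag{1}$$

over $S\preccurlyeq T$, with ties resolved in favor of smaller size.

### A. Motivation

The CART method of Breiman *et al.* [2] takes $\Phi(k)=k$, whereas risk bounds for classification trees suggest penalties such as $\sqrt{k}$ (see [1] and its references). Scott [1, Theorem 2] showed that such penalties produce no trees beyond those of CART, as a special case of a comparison between any two penalties of which one dominates the other. García-Moratilla *et al.* [3] confirmed the inclusion experimentally.

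The proof in [1] follows the selected tree as the weight increases. It rests on a recursive description of the weights at which that tree changes, and on two lemmas about slopes. It then proceeds by induction, deriving a contradiction at each step from three inequalities among as many as four trees.

The closest other result we know is due to Killick *et al.* [4, Theorem 3.3], in changepoint detection. They show that an optimum for a differentiable concave penalty is also an optimum for the linear penalty tangent to it there. The underlying idea, replacing a function by an upper bound that touches it at the point of interest, is also the basis of majorization–minimization algorithms [5]. We borrow this idea and claim no novelty for it.

The statement in [4] does not cover Scott's theorem, which concerns two possibly nonlinear penalties on the integers and prescribes how ties are broken. To adapt the tangent argument, one would write one penalty as a function of the other, extend that function to an interval, prove the extension concave, and choose a supporting line. A derivative need not be available: every concave interpolant of the sequence $\min(2k,k+3)$ has a corner at $3$. The contribution of this note is that these steps can all be skipped. In suitable units, the hypothesis of the theorem is itself the required upper bound.

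### B. Overview

Section II fixes notation for general penalties. Section III recalls the additive case, which is needed only for the consequences of the main theorem. Section IV states and proves that theorem, and Section V concludes.

## II. General Size-Based Penalties

As in [1], fix for each $k=1,\dots,|T|$ a tree $T^k$ of least cost among the pruned subtrees of size $k$. Trees of equal size pay equal penalties, so the pruning problem is solved by

$$T(\alpha)=T^r,\qquad r=\text{the least minimizer of }\ k\mapsto\rho(T^k)+\alpha\Phi(k). \tag{2}$$

The *family of prunings* of $\Phi$ is the set $\{T(\alpha):\alpha\ge0\}$.

The choice of the $T^k$ is immaterial below. The smallest minimizers of (1) are exactly the least-cost trees of size $r$. Two problems with the same cost and the same $r$ therefore have the same set of smallest minimizers.

## III. Additive Penalties

The family of prunings of $\Phi(k)=k$ consists of the *CART trees*. The following is classical [2, ch. 10].

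*Theorem 1 (Breiman et al.):* Let $\Phi(k)=k$. Suppose that $\rho(S)$ is a sum of fixed node costs over the leaves of $S$, and that pruning never decreases $\rho$. Then (1) has a unique smallest minimizer for each $\alpha\ge0$, and $T(\alpha')\preccurlyeq T(\alpha)$ whenever $\alpha'\ge\alpha\ge0$.

## IV. Subadditive Penalties

Penalties are compared by the following relation. Superscripts on $\Phi$ are indices.

*Definition 1 (Scott):* The penalty $\Phi^1$ *dominates* the penalty $\Phi^2$, written $\Phi^1\gg\Phi^2$, when

$$\frac{\Phi^2(a)-\Phi^2(b)}{\Phi^2(a)-\Phi^2(c)}\le\frac{\Phi^1(a)-\Phi^1(b)}{\Phi^1(a)-\Phi^1(c)} \tag{3}$$

for every triple $(a,b,c)$ of integers with $a>b>c\ge1$. A penalty dominated by $k\mapsto k$ is called *subadditive*.

### A. Main Result

Write $T_1(\cdot)$ and $T_2(\cdot)$ for the trees that (2) selects under $\Phi^1$ and $\Phi^2$. The next statement is [1, Theorem 2], with the assumptions on the cost removed and the weight made explicit.

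*Theorem 2:* Let $\rho$ be any cost, and suppose $\Phi^1\gg\Phi^2$. Given $\beta\ge0$, put $r=|T_2(\beta)|$ and define $\alpha\ge0$ by

$$\alpha\,[\Phi^1(r+1)-\Phi^1(r)]=\beta\,[\Phi^2(r+1)-\Phi^2(r)]. \tag{4}$$

Then $T_1(\alpha)=T_2(\beta)$. Consequently, the family of prunings of $\Phi^2$ is contained in that of $\Phi^1$.

Equation (4) says that both problems charge the same price for one more leaf. For example, if the penalty $\sqrt k$ selects a tree with $r$ leaves at weight $\beta$, then CART selects that tree at weight $\beta(\sqrt{r+1}-\sqrt r)$.

Taking $\Phi^1(k)=k$ shows that pruning with a subadditive penalty requires only a search through the CART trees. For costs as in Theorem 1, it follows that the subadditive family is nested and, by the last paragraph of Section II, that each smallest minimizer is unique.

Families of prunings involve only nonnegative weights. If pruning never decreases the cost, as is assumed in [1], then every negative weight selects $T$ under both penalties, so the conclusion $T_1(\alpha)=T_2(\beta)$ also holds for $\beta<0$.

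### B. Proof of Theorem 2

Replacing a penalty $\Phi$ by $u\Phi+v$ with $u>0$, and dividing its weight by $u$, shifts (1) by a constant and preserves (3) and (4). We may therefore assume that

$$\Phi^1(r)=\Phi^2(r)=0,\qquad \Phi^1(r+1)=\Phi^2(r+1)=1,$$

so that $\alpha=\beta$. At the triples $(r+1,r,k)$ and $(k,r+1,r)$, inequality (3) now reads

$$\frac1{1-\Phi^2(k)}\le\frac1{1-\Phi^1(k)}\quad(k<r),\qquad\quad 1-\frac1{\Phi^2(k)}\le1-\frac1{\Phi^1(k)}\quad(k>r+1).$$

The denominators are positive, so $\Phi^2(k)\le\Phi^1(k)$ for all $k$. Hence, for $1\le k\le|T|$,

$$\rho(T^k)+\alpha\Phi^1(k)\ \ge\ \rho(T^k)+\beta\Phi^2(k)\ \ge\ \rho(T^r).$$

The last inequality holds, strictly for $k<r$, because $r$ is the least minimizer of the middle expression. The left-hand expression equals $\rho(T^r)$ at $k=r$, so $r$ is its least minimizer too. Thus $T_1(\alpha)=T^r=T_2(\beta)$. ∎

## V. Conclusion

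When two penalties are made to agree at two consecutive sizes, domination becomes a pointwise inequality. Switching to the dominating penalty then leaves the score of the selected tree unchanged and improves the score of no competitor, so the same tree is selected.

The proof uses no property of trees other than their sizes and costs. It therefore applies to any finite collection of models with positive integer sizes, with $k$ in (2) ranging over the sizes that occur.

## References

[1] C. Scott, "Tree pruning with subadditive penalties," *IEEE Trans. Signal Process.*, vol. 53, no. 12, 2005, doi:10.1109/TSP.2005.859220.

[2] L. Breiman, J. Friedman, R. Olshen, and C. Stone, *Classification and Regression Trees*. Belmont, CA: Wadsworth, 1984.

[3] S. García-Moratilla, G. Martínez-Muñoz, and A. Suárez, "Evaluation of decision tree pruning with subadditive penalties," in *Intelligent Data Engineering and Automated Learning (IDEAL 2006)*. Berlin: Springer, 2006, doi:10.1007/11875581_119.

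[4] R. Killick, P. Fearnhead, and I. A. Eckley, "Optimal detection of changepoints with a linear computational cost," *J. Amer. Statist. Assoc.*, vol. 107, no. 500, pp. 1590–1598, 2012. Theorem numbering follows arXiv:1101.1438.

[5] D. R. Hunter and K. Lange, "A tutorial on MM algorithms," *Amer. Statist.*, vol. 58, no. 1, pp. 30–37, 2004.
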